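# Near Collisions and the Macroscopic Limit of the Optimal Velocity Follow-the-Leader Model in Traffic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether near collisions in the optimal velocity follow-the-leader model are visible on the macroscopic scale. We consider $N$ followers with bounded initial gaps and with speeds bounded away from the maximal speed, and we assume that the gains exclude overshoot for two vehicles. We determine every limit as $N\to\infty$. It is the unique solution of a Hamilton–Jacobi equation whose coefficient records the initial gaps of order $1/N$ or smaller. If the leader travels arbitrarily far in the limit, the Lighthill–Whitham–Richards model is obtained exactly when the fraction of such gaps vanishes. A queue held at a red light for a time of order $N^2$ produces such gaps by itself. It leaves as a rigid block and stops a second time at an explicit point of the empty road.

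## I. Introduction and Related Works

The Optimal Velocity Follow-the-Leader (OVFL) model combines the relaxation term of Bando et al. [2], with gain $\alpha$, and the singular relative-velocity term of Gazis, Herman and Rothery [3], with gain $\beta$. Nick Zinat Matin and Delle Monache [1] studied its boundary layer near collision. They examined how large gains suppress overshoot for the first two vehicles, and used this to exclude a collision of the next one. Gong and Keimer [4] proved well-posedness for general leaders. Cao, Gong and Keimer [5] obtained time-uniform bounds on the gaps and, under conditions on the parameters, exponential convergence to equilibrium. Their lower bound degenerates as the initial gaps tend to zero.

Long platoons are usually described by the Lighthill–Whitham–Richards (LWR) model. It has been derived from first-order car-following dynamics [6], [7]. The result closest to ours is that of Forcadel and Salazar [8], who derived its Hamilton–Jacobi form from the Bando model, where $\beta=0$. Under another scaling, the singular term leads to the Aw–Rascle–Zhang system [9], [10] and to nonlocal variants [11]. A kinetic treatment of the combined model is given in [12]. To our knowledge, the effect of near collisions on the first-order limit has not been considered.

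**Focus and Contribution.** We ask how close vehicles must come to collision for the macroscopic flow to notice, and which law the flow then obeys. In a first-order model the comparison principle shows that displacing the vehicles by $o(N)$ never changes the limit. The OVFL model behaves differently.

We assume bounded initial gaps, speeds bounded away from the maximal speed, and a no-overshoot condition for two vehicles. The last condition holds if $\alpha\ge4$, or if $\beta\ge5$, or if $\alpha\ge3$ and $\beta\ge2$. The gaps need no lower bound, and the data may oscillate arbitrarily from one vehicle to the next. We prove the following.

1. Every macroscopic limit is the unique viscosity solution of
$$X_m+\Phi(m,X)\,V^{-1}(X_t)=0$$
(Theorem IV.2). Here $X(m,t)$ is the position of the vehicle with label $m$, and $V$ is the optimal velocity function. The coefficient $\Phi(m,x)$ is the fraction of the vehicles near $m$ that have left the boundary layer on reaching $x$. It is computed from the initial data.
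2. If the limiting trajectory of the leader is unbounded, the motion determines $\Phi$. The limit is then the LWR solution if and only if, for every $K$, only $o(N)$ initial gaps are below $K/N$ (Corollary IV.6).
3. Limits other than LWR arise from ordinary data after a long red light (Corollary IV.8).

The main tool is that the total decrease of the gap in the two-vehicle problem of [1] is an entropy for platoons of any length, uniformly up to collision (Theorem III.2).

Several ideas are borrowed. The variable $v+\beta/h$ is the Aw–Rascle marker [9], and the same integration underlies the gap bounds in [4], [5]. Our entropy is a storage function in the sense of Willems [13]. It extends a Kruzhkov entropy off the equilibrium curve, in the spirit of [14]. Viscosity solutions with measurable dependence on the evolution variable go back to [15], [16], and the link between entropy and viscosity solutions in one dimension is classical [17].

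Section II sets up the model. Section III treats a pair of vehicles and constructs the entropy. Section IV treats the long platoon.

## II. Mathematical Model

Vehicle $n\in\{0,\dots,N\}$ has position $x_n$ and speed $v_n=\dot x_n$. The speed $v_0$ of the leader is a given piecewise continuous function. For $n\ge1$ the gap is $h_n=x_{n-1}-x_n$, and
$$
\dot h_n=v_{n-1}-v_n,\qquad \dot v_n=\alpha\,(V(h_n)-v_n)+b(h_n)\,(v_{n-1}-v_n),\qquad b(h)=\frac{\beta}{h^2}, \tag{1}
$$
with $\alpha,\beta>0$. As in [1], vehicle lengths have been subtracted, so $h_n=0$ is a collision, and
$$V(h)=\tanh(h-2)+\tanh 2 .$$
Thus $V(0)=0$, $0<V'\le1$, and the maximal speed is $V_\infty=1+\tanh2$. We write $S=V^{-1}$ for the equilibrium gap.

**Assumption 1.** We have $x_0(0)=0$. There are $h_\circ<\infty$ and $v_\circ<V_\infty$, independent of $N$, such that $0<h_n(0)\le h_\circ$, $0\le v_n(0)\le v_\circ$ and $0\le v_0(t)\le v_\circ$.

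Constants $C$ never depend on $n$, $N$ or $t$. The two lemmas of this section hold for all gains.

**Lemma II.1.** *Under Assumption 1 the solution is global. There is $H=H(\alpha,\beta,h_\circ,v_\circ)$ such that $0<h_n\le H$ and $0\le v_n\le v^*:=V(H)$ at all times.*

*Proof.* Choose $H_1\ge\max\{h_\circ,S(v_\circ)\}$ so that $4V'\le\alpha$ and $2b\le\alpha$ on $[H_1,\infty)$. Put $H=H_1+2V_\infty/\alpha$. By induction, suppose that $u=v_{n-1}$ takes values in $[0,v^*]$, and drop the index $n$.

Since $\dot v\ge-(\alpha+b)v$, we have $v\ge0$. The functions $g=v^*-v$ and $f=H-h-2g/\alpha$ are initially positive. While both are nonnegative, $h\le H$ and $\dot g\ge-(\alpha+b)g$, so $g$ stays positive.

At a first zero of $f$ we would have $h>H_1$, and hence $v^*-V(h)\le g/2$. The left derivative of $f$ would then be
$$
\dot f=-(1-2b/\alpha)(u-v)+2g-2(v^*-V(h))\ge 2bg/\alpha>0,
$$
which is impossible. So the bounds hold as long as the solution exists.

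Finally, $v+\beta/h$ has derivative $\alpha(V(h)-v)\le\alpha V_\infty$. Hence $h$ cannot tend to zero in finite time. ∎

From now on, $L$ is the Lipschitz constant of $S$ on $[0,v^*]$. Define
$$
w_n=v_n+\frac{\beta}{h_n},\qquad z_n=x_n+\frac{w_n}{\alpha},\qquad\text{so that}\qquad \dot w_n=\alpha(V(h_n)-v_n),\quad \dot z_n=V(h_n). \tag{2}
$$
We call $z_n(0)$ the *release point* of vehicle $n$, and we set $\sigma_n(t)=\mathbf 1\{x_n(t)\ge z_n(0)\}$. The next lemma shows that a vehicle keeps a small average gap until it reaches this point.

**Lemma II.2.** *Under Assumption 1, the function $d_n=z_n-\max\{z_n(0),x_n\}$ satisfies*
$$
0\le d_n(t)=\int_0^t\big(V(h_n)-\sigma_nv_n\big)\le C\sqrt t .
$$
*Moreover, $\int_0^t(1-\sigma_n)V(h_n)\le C\sqrt t$.*

*Proof.* The identity and the inequalities $0\le d_n\le z_n-x_n$ follow from (2). Since $V(h)\le h$,
$$d_n\dot d_n\le w_nV(h_n)/\alpha\le (V_\infty^2+\beta)/\alpha ,$$
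which gives the upper bound. The last integral is the value of $d_n$ at the smaller of $t$ and the time when $x_n$ reaches $z_n(0)$. ∎

## III. Dynamics of a Pair of Vehicles

### A. Gains That Exclude Overshoot

For $0<c<V_\infty$, a *$c$-orbit* is a solution in $(0,\infty)\times\mathbb R$ of
$$
\dot h=c-v,\qquad \dot v=\alpha(V(h)-v)+b(h)(c-v). \tag{3}
$$
As in [1], the Hamiltonian $\frac12(v-c)^2+\alpha\int_{S(c)}^h(V-c)$ has derivative $-(\alpha+b)(v-c)^2$. It bounds $|v|$ and $h$ from above. The function $v+\beta/h-\alpha h$ decreases while $h<S(c)$, so $h$ also stays away from zero.

By LaSalle's principle, every orbit converges to $(S(c),c)$. This equilibrium is a hyperbolic sink. Consequently the flow is locally Lipschitz in the initial state, uniformly in $t\ge0$.

**Assumption 2 (no overshoot).** For every $c\in(0,V_\infty)$, the gap is monotone along every $c$-orbit that starts on the curve $v=V(h)$.

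In words, a follower in steady motion does not overshoot when its leader switches to another constant speed. The following criterion uses a barrier familiar from monotone travelling fronts [18].

**Proposition III.1.** *Assumption 2 holds if, for some $\lambda\ge1$,*
$$\alpha/\lambda+\lambda V'(h)\le\alpha+b(h)\qquad\text{for all }h>0 .$$
*In particular it holds if $\alpha\ge4$, or if $\beta\ge5$, or if $\alpha\ge3$ and $\beta\ge2$.*

*Proof.* The functions $g=v-c$ and $f=\lambda(V(h)-c)-g$ satisfy
$$
\dot g=\tfrac\alpha\lambda f-\big(\alpha+b-\tfrac\alpha\lambda\big)g,\qquad \dot f=\big(\alpha+b-\tfrac\alpha\lambda-\lambda V'\big)g-\tfrac\alpha\lambda f .
$$
The off-diagonal coefficients are nonnegative and $f(0)=(\lambda-1)g(0)$. Hence $g$ does not change sign.

For $\alpha\ge4$, take $\lambda=2$.

For $\beta\ge5$, take $\lambda=1$. At the maximum of $h^2V'(h)$ we have $h\tanh(h-2)=1$. This gives $h<\sqrt6$, and the maximum is $h^2-1<5$.

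In the last case, take $\lambda=7/4$. It suffices to show $\frac74V'-2/h^2\le\frac97$, which is clear for $h\le2$. For $h\ge2$, put $y=\tanh(h-2)$. The inequality $h^2\le2(e^{2(h-2)}+1)$ gives $2/h^2\ge(1-y)/2$, and $\frac74(1-y^2)-\frac12(1-y)\le\frac97$. ∎

The last case contains the gains $(\alpha,\beta)=(3,2)$ simulated in [1].

### B. The Total Decrease of the Gap as an Entropy

For $0<c<V_\infty$ define
$$
\eta_c(h,v)=\int_0^\infty (v(t)-c)^+\,dt, \tag{4}
$$
where the integral is taken along the $c$-orbit starting at $(h,v)$. Put $\eta_0(h,v)=h$ and $\mathcal K=(0,H]\times[0,v^*]$.

**Theorem III.2.** *Under Assumptions 1 and 2 there are $C,\kappa>0$ such that the following hold for every $c\in[0,v^*]$.*

*(i) We have $0\le\eta_c\le C$ on $\mathcal K$. The function $\eta_c$ extends continuously to $\overline{\mathcal K}$, and it equals $(h-S(c))^+$ wherever $h=0$ or $v=V(h)$.*

*(ii) For every $n\ge1$ and almost every $t$,*
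$$
\frac{d}{dt}\eta_c(h_n,v_n)+(v_n-c)^+-(v_{n-1}-c)^+\le-\kappa\big[(v_{n-1}-c)(c-v_n)\big]^+ . \tag{5}
$$

The proof needs two lemmas, in which Assumption 2 is in force and $c>0$. On a nonconstant $c$-orbit, call $\mathcal T\ge0$ a *turning time* if $v(\mathcal T)=c$. At such a time $\dot v=\alpha(V(h)-c)\ne0$. The gap has a strict local maximum there if $h(\mathcal T)>S(c)$, and a strict local minimum otherwise.

Let $O_\pm$ be the set of initial states that have a turning time $\mathcal T>0$ with $\pm(h(\mathcal T)-S(c))>0$. We again write $w=v+\beta/h$.

**Lemma III.3.** *A nonconstant orbit has at most one turning time. The sets $O_\pm$ are open, and $\mathcal T$ is smooth on them. An orbit starting in $O_\pm$ has $\pm\dot w>0$ on $[0,\mathcal T]$ and $\pm\dot h>0$ on $[0,\mathcal T)$. The function $\eta_c$ is locally Lipschitz, and*
$$
\eta_c=\begin{cases}h(\mathcal T)-S(c)&\text{on }O_+,\\ h-h(\mathcal T)&\text{on }O_-,\\ (h-S(c))^+&\text{elsewhere.}\end{cases} \tag{6}
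$$

*Proof.* By Assumption 2, an orbit cannot turn after it has met the curve $v=V(h)$. Thus $\dot w=\alpha(V(h)-v)$ does not vanish up to any turning time. Two consecutive turning times would be a maximum and a minimum of $h$, and $\dot w$ would have opposite signs at them. This proves uniqueness and the statements on signs. Openness and smoothness follow from the implicit function theorem.

Formula (6) holds because (4) is the total decrease of $h$ and $h(t)\to S(c)$. In all three cases it can be written as
$$\eta_c=\sup_{t\ge0}h(t)-\inf_{t\ge0}h(t)-(S(c)-h)^+ .$$
This is locally Lipschitz by the uniform Lipschitz property of the flow. ∎

Let $D=\partial_h+b(h)\partial_v$, which is the derivative in $h$ at fixed $w$. A predecessor with speed $u$ adds $(u-c)D$ to the vector field (3).

**Lemma III.4.** *There is $\kappa\in(0,1/V_\infty)$ such that, for all $c\in(0,v^*]$,*
$$0<D[h(\mathcal T)]\le1-\kappa|v-c|\qquad\text{on }\mathcal K\cap(O_+\cup O_-).$$

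*Proof.* In the coordinates $(h,w)$, the variation of the orbit in the direction $D$ solves
$$
\dot\xi=-b\xi-\omega,\qquad\dot\omega=\alpha(V'-b)\xi-\alpha\omega,\qquad(\xi,\omega)(0)=(1,0).
$$
Since $\dot h(\mathcal T)=0$, we have $D[h(\mathcal T)]=\xi(\mathcal T)$.

The pair $(\dot h,\dot w)$ solves the same linear system. Hence the Wronskian $\Delta=\xi\dot w-\omega\dot h$ keeps the sign of $\dot w(0)$, so $\pm\Delta>0$ for orbits from $O_\pm$. At a first zero of $\xi$ in $(0,\mathcal T]$ we would have $\omega=-\dot\xi\ge0$, and therefore $\pm\Delta\le0$. Thus $\xi>0$ on $[0,\mathcal T]$.

It follows that $\frac{d}{dt}(\alpha\xi-\omega)=-\alpha V'\xi<0$. Hence $\alpha\xi-\omega\le\alpha$, that is,
$$\dot\xi\le\alpha-(\alpha+b)\xi .$$
We also have $\frac d{dt}|v-c|\ge-(\alpha+b)|v-c|-\alpha V_\infty$. So $f=1-\xi+\kappa|v-c|$ satisfies
$$\dot f\ge b-\kappa\alpha V_\infty-(\alpha+b)f\qquad\text{on }[0,\mathcal T].$$

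Lemma II.1, applied with $(H,v^*)$ in place of $(h_\circ,v_\circ)$, bounds the gap by a constant $H'$ on all $c$-orbits from $\mathcal K$ with $c\le v^*$. Thus $b\ge b(H')>0$. For a small fixed $\kappa$ we get $\dot f>0$ whenever $f\le\kappa V_\infty$. Since $f(0)<\kappa V_\infty$,
$$1-\xi(\mathcal T)=f(\mathcal T)\ge f(0)=\kappa|v(0)-c| .\qquad∎$$

*Proof of Theorem III.2.* The case $c=0$ is immediate, so let $c>0$.

(i) By (6), $0\le\eta_c\le H'$ on $\mathcal K$. The curve $v=V(h)$ does not meet $O_\pm$, which gives the value of $\eta_c$ there. On $\mathcal K\cap O_+$ we have
$$\beta/h\le w(0)<w(\mathcal T)<c+\beta/S(c).$$
So states with small $h$ lie outside $O_+$ and satisfy $\eta_c\le h$. This gives the continuous extension by zero to $h=0$.

(ii) Write $(h,v,u)=(h_n,v_n,v_{n-1})$. We claim that, for almost every $t$,
$$
\frac d{dt}\eta_c(h,v)=-(v-c)^++k\,(u-c),
$$
where $k=D\eta_c$ on $O_\pm$ and $k=\mathbf 1\{h>S(c)\}$ elsewhere.

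On $O_\pm$ this follows from the chain rule and (4). At the remaining times, the locally Lipschitz functions $\eta_c(h,v)$ and $(h-S(c))^+$ coincide, so their derivatives coincide almost everywhere on that set. At these times the $c$-orbit from $(h,v)$ has a monotone gap. Hence $v\ge c$ if $h>S(c)$, and $v\le c$ otherwise. This proves the claim.

By (6) and Lemma III.4, in every case
$$\kappa(v-c)^+\le k\le1-\kappa(c-v)^+ .$$
Therefore
$$
(u-c)^+-k(u-c)=(1-k)(u-c)^++k(c-u)^+\ge\kappa[(u-c)(c-v)]^+ ,
$$
which is (5). ∎

**Remark III.5.** Absence of overshoot is also necessary for such an entropy. Suppose a nonnegative function satisfies (5) in integrated form and equals $(h-S(c))^+$ on the equilibrium curve. Along a $c$-orbit starting on that curve, the total decrease of the gap is then at most $(h(0)-S(c))^+$. Since $h(t)\to S(c)$, the gap is monotone.

## IV. Dynamics of a Long Platoon

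### A. The Macroscopic Equation

Let $\varepsilon=1/N$, and keep $\alpha$ and $\beta$ fixed. Define $X^N$ on $[0,1]\times[0,\infty)$ by
$$X^N(n\varepsilon,t)=\varepsilon\,x_n(t/\varepsilon)$$
and by linear interpolation in the first variable $m$. The rescaled release points and their empirical measure are
$$
r_n=\varepsilon z_n(0)=\varepsilon x_n(0)+\frac{\varepsilon\beta}{\alpha h_n(0)}+O(\varepsilon),\qquad \mu^N=\varepsilon\sum_{n=1}^N\delta_{(n\varepsilon,\,r_n)} . \tag{7}
$$
We consider data for which
$$
X^N(\cdot,0)\to A,\qquad X^N(0,\cdot)\to B\qquad\text{locally uniformly,} \tag{8}
$$
$$
\mu^N\to\mu\qquad\text{weakly on the compact space }[0,1]\times[-\infty,\infty]. \tag{9}
$$
Under Assumption 1, every sequence of data has a subsequence satisfying (8) and (9).

The first marginal of $\mu$ is Lebesgue measure. Write $\mu=dm\,\mu_m(dr)$ and set
$$\Phi(m,x)=\mu_m([-\infty,x]).$$
This function takes values in $[0,1]$, is measurable in $m$, and is nondecreasing and right-continuous in $x$. For almost every $m$ it vanishes when $x<A(m)$. No other regularity is assumed. The limit problem is
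$$
X_m+\Phi(m,X)\,S(X_t)=0,\qquad X(m,0)=A(m),\qquad X(0,t)=B(t). \tag{10}
$$
Below, $D^+X$ and $D^-X$ are the usual superdifferential and subdifferential in $(m,t)$.

**Definition IV.1.** Let $X$ be Lipschitz, with $X_t\ge0$ and $\operatorname{ess\,sup}X_t<V_\infty$. It is a *subsolution* if, for almost every $m\in(0,1)$ and every $t>0$,
$$p+\Phi(m,X(m,t)-)\,S(c)\le0\qquad\text{for all }(p,c)\in D^+X(m,t).$$
It is a *supersolution* if, for almost every $m\in(0,1)$ and every $t>0$,
$$p+\Phi(m,X(m,t))\,S(c)\ge0\qquad\text{for all }(p,c)\in D^-X(m,t).$$
It is a *solution* of (10) if it is both and takes the values $A$ and $B$.

For $\Phi\equiv1$ the equation reads $X_t=V(-X_m)$, which is the LWR model in Lagrangian form. An ordinary viscosity solution in the above class satisfies the definition. We call the solution for $\Phi\equiv1$ the *LWR solution*.

**Theorem IV.2.** *Suppose that Assumptions 1 and 2 hold, together with (8) and (9). Then (10) has a unique solution $X$, and $X^N\to X$ locally uniformly.*

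We prove this after three lemmas, which give uniqueness, local equilibrium and consistency.

**Lemma IV.3.** *Let $X$ be a subsolution for $\Phi$, and let $Y$ be a supersolution for a coefficient $\tilde\Phi\le\Phi$. If $X\le Y$ on $\{m=0\}\cup\{t=0\}$, then $X\le Y$ everywhere.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $X$ and $Y$. For $\delta>0$ set
$$
M(m)=\max_{t,s\ge0}\Big\{X(m,t)-Y(m,s)-\frac{(t-s)^2}{2\delta}-\delta t\Big\}.
$$
The maximum exists because $X(m,t)-Y(m,s)\le2\Lambda+\Lambda|t-s|$. The function $M$ is Lipschitz. If $m$, $t$ or $s$ is zero, the expression in braces is at most $\Lambda^2\delta/2$. It suffices to show $M\le\Lambda^2\delta/2$ and let $\delta\to0$.

Suppose this fails. Let $m_1>0$ be the smallest maximum point of $M$, and let $(t_1,s_1)$ be a maximizer for $M(m_1)$. Then $t_1,s_1>0$, and we can choose $r$ with $Y(m_1,s_1)<r<X(m_1,t_1)$. Put $c=(t_1-s_1)/\delta$ and
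$$
f(m)=\max_{t\ge0}\Big\{X(m,t)-(c+\delta)(t-t_1)-\frac{(t-t_1)^2}{\delta}\Big\},
$$
$$
g(m)=\min_{s\ge0}\Big\{Y(m,s)-c(s-s_1)+\frac{(s-s_1)^2}{\delta}\Big\}.
$$
These functions are Lipschitz. At $m=m_1$ their unique optimizers are $t_1$ and $s_1$. Hence optimizers $t(m)$ and $s(m)$ tend to $t_1$ and $s_1$ as $m\to m_1$. From
$$
\frac{(t-s)^2}{2\delta}\le\frac{(t_1-s_1)^2}{2\delta}+c(t-t_1)-c(s-s_1)+\frac{(t-t_1)^2+(s-s_1)^2}{\delta}
$$
we obtain
$$M(m)-M(m_1)\ge(f-g)(m)-(f-g)(m_1). \tag{11}$$

For almost every $m$ near $m_1$,
$$(f'(m),c_1)\in D^+X(m,t(m)),\qquad (g'(m),c_2)\in D^-Y(m,s(m)),$$
where $c_1=c+\delta+2(t(m)-t_1)/\delta$ and $c_2=c-2(s(m)-s_1)/\delta$. Close to $m_1$ we have $c_1>c_2$ and $Y(m,s(m))<r<X(m,t(m))$. Therefore
$$f'(m)\le-\Phi(m,r)S(c_1)\le-\Phi(m,r)S(c_2)\le g'(m).$$
By (11), $M(m)\ge M(m_1)$ for $m$ slightly smaller than $m_1$. This contradicts the choice of $m_1$. ∎

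We write $f_n\simeq g_n$ if, for every $T>0$,
$$\varepsilon\sum_{n=1}^N\int_0^T|f_n-g_n|(t/\varepsilon)\,dt\to0\qquad\text{as }N\to\infty .$$

**Lemma IV.4.** *Under Assumptions 1 and 2, for every $c\in[0,v^*]$,*
$$
v_{n-1}\simeq v_n,\qquad h_n\simeq\sigma_nS(v_n),\qquad\eta_c(h_n,v_n)\simeq\sigma_n\,(S(v_n)-S(c))^+ .
$$

*Proof.* Integrate (5) over $[0,T/\varepsilon]$ and sum over $n$. The flux terms telescope, and $\eta_c$ is bounded. Integrating the resulting bound over $c\in[0,v^*]$ gives
$$
\frac\kappa6\sum_{n=1}^N\int_0^{T/\varepsilon}|v_{n-1}-v_n|^3\,dt\le\frac{C(1+T)}\varepsilon .
$$
The first relation follows from Hölder's inequality.

Next put $e_n=h_n^2(V(h_n)-v_n)$. The weight $h_n^2$ removes the singularity from (1), and we get $|\dot e_n+\alpha e_n|\le C|v_{n-1}-v_n|$. Hence
$$\alpha\int_0^t|e_n|\le C+C\int_0^t|v_{n-1}-v_n| ,$$
so $e_n\simeq0$. Since $(V(h_n)-v_n)^+\le h_n$, its cube is at most $|e_n|$. Thus $(V(h_n)-v_n)^+\simeq0$.

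By Lemma II.2, the integral of $V(h_n)-\sigma_nv_n$ over $[0,t]$ is nonnegative. Consequently
$$
\int_0^t|V(h_n)-\sigma_nv_n|\le2\int_0^t(V(h_n)-\sigma_nv_n)^+\le C\sqrt t+2\int_0^t(V(h_n)-v_n)^+ .
$$
So $V(h_n)\simeq\sigma_nv_n$. Applying $S$ and using $S(0)=0$ gives the second relation.

Finally, by Theorem III.2(i) and compactness, for every $\rho>0$ there is $C_{\rho,c}$ such that
$$|\eta_c-(h-S(c))^+|\le\rho+C_{\rho,c}\,h^2|V(h)-v|\qquad\text{on }\overline{\mathcal K}.$$
Hence $\eta_c(h_n,v_n)\simeq(h_n-S(c))^+$, and the third relation follows from the second. ∎

We have no comparison principle for (1) and no bound on the variation of the speeds. The next lemma obtains the viscosity inequalities directly from (5). The expression that cancels in its Step 2 is the one that appears in compensated compactness [19].

**Lemma IV.5.** *Under the hypotheses of Theorem IV.2, every locally uniform subsequential limit $X$ of $X^N$ is a subsolution and a supersolution.*

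*Proof.* Choose a countable dense set $R\subset\mathbb R$ with $\mu([0,1]\times R)=0$. For $r\in R$,
$$
\varepsilon\sum_{n\le mN}\mathbf 1\{r_n\le r\}\to F_r(m):=\int_0^m\Phi(m',r)\,dm'
$$
uniformly in $m$. Almost every $m_0\in(0,1)$ satisfies $F_r'(m_0)=\Phi(m_0,r)$ for all $r\in R$. Fix such an $m_0$ and any $t_0>0$, and put $X_0=X(m_0,t_0)$.

Suppose that some $(p,c)\in D^\pm X(m_0,t_0)$ violates the corresponding inequality, and let $\varsigma=\pm1$ be that sign. Note that $c\in[0,v^*]$. There is $r\in R$ with
$$\varsigma(X_0-r)>0,\qquad\gamma:=\varsigma\big(p+\Phi(m_0,r)S(c)\big)>0 .$$

*Step 1: localization.* Define
$$Z(m,t)=\varsigma\big[X(m,t)-X_0-c(t-t_0)+S(c)(F_r(m)-F_r(m_0))\big].$$
Then $Z(m_0,t_0)=0$ and
$$Z(m,t)\le\gamma(m-m_0)+o(|m-m_0|+|t-t_0|).$$
For $\delta>0$ let
$$Q=[m_0-\delta,m_0]\times[t_0-4L\delta,t_0+4L\delta],\qquad\Theta(y)=\big((y+\gamma\delta/2)^+\big)^4 .$$
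Fix $\delta$ so small that $Q$ lies in the open domain and the following hold:

- $\varsigma(X-r)>0$ on $Q$;
- $Z<-\gamma\delta/2$ on the side $m=m_0-\delta$;
- $\Theta^*:=\max_Q\Theta(Z)<2\Theta(0)$.

In the rest of the proof, microscopic quantities are evaluated at time $t/\varepsilon$, and dots denote derivatives in $t$. The index runs from $n_1=\lceil(m_0-\delta)N\rceil$ to $n_2=\lfloor m_0N\rfloor$. Put $\theta_n=\mathbf 1\{r_n\le r\}$ and
$$
Z_n(t)=\varsigma\Big[\varepsilon x_n-X_0-c(t-t_0)+S(c)\Big(\varepsilon\sum_{j\le n}\theta_j-F_r(m_0)\Big)\Big].
$$
Then $Z_n(t)-Z(n\varepsilon,t)\to0$ uniformly on $Q$. For large $N$, both $\Theta(Z_{n_1})$ and $\Theta'(Z_{n_1})$ vanish, and on $Q$ we have
$$
\dot Z_n=\varsigma(v_n-c),\qquad Z_n-Z_{n-1}=-\varsigma\varepsilon\,(h_n-\theta_nS(c)),\qquad\varsigma(\sigma_n-\theta_n)\ge0 . \tag{12}
$$
The last inequality holds because $\sigma_n=\mathbf 1\{r_n\le\varepsilon x_n\}$ and $\varsigma(\varepsilon x_n-r)>0$.

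*Step 2: the entropy flux is small where $\Theta(Z)>0$.* Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,2L\delta]$ and to $0$ on $[3L\delta,\infty)$. Set
$$\varphi(m,t)=\psi\big(|t-t_0|+L(m-m_0)\big),\qquad J=[t_0-2L\delta,t_0+2L\delta].$$
On $Q$ the function $\varphi$ is smooth and satisfies $\varphi_m+L|\varphi_t|=0$. It equals $1$ for $t\in J$ and vanishes for $|t-t_0|=4L\delta$. Put
$$q_n=(v_n-c)^+,\qquad a_n=\varphi(n\varepsilon,t)\,\Theta'(Z_n),\qquad I_n=\int_{t_0-4L\delta}^{t_0+4L\delta}a_nq_n\,dt .$$

By (5), $q_n-q_{n-1}\le-\varepsilon\frac d{dt}\eta_c(h_n,v_n)$. An integration by parts gives
$$
I_n-I_{n-1}\le\varepsilon\int\Big[\dot a_n\,\eta_c(h_n,v_n)+\frac{a_n-a_{n-1}}\varepsilon\,q_{n-1}\Big]dt . \tag{13}
$$
By (12), with $\Theta'$ and $\Theta''$ evaluated at $Z_n$,
$$
\dot a_n=\varphi_t\Theta'+\varsigma\varphi\,\Theta''\,(v_n-c),\qquad
\frac{a_n-a_{n-1}}\varepsilon=\varphi_m\Theta'-\varsigma\varphi\,\Theta''\,(h_n-\theta_nS(c))+O(\varepsilon).
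$$
All factors are bounded independently of $N$. We may therefore make the three substitutions of Lemma IV.4 in (13), with errors whose absolute values sum over $n$ to $o(1)$. Since $(S(v_n)-S(c))^+(v_n-c)=(S(v_n)-S(c))q_n$, the integrand becomes
$$
\Theta'\big[\varphi_t\,\sigma_n(S(v_n)-S(c))^++\varphi_m\,q_n\big]-\varsigma(\sigma_n-\theta_n)\,S(c)\,\varphi\,\Theta''q_n .
$$
The bracket is at most $(L|\varphi_t|+\varphi_m)q_n=0$. The subtracted term is nonnegative by (12). As $I_{n_1}=0$, we conclude that
$$\max_{n_1\le n\le n_2}\int_J\Theta'(Z_n)\,q_n\,dt\to0 . \tag{14}$$

*Step 3: contradiction.* We have $|v_n-c|=2q_n-(v_n-c)$ and
$$\Theta'(Z_n)(v_n-c)=\varsigma\frac d{dt}\Theta(Z_n).$$
Thus (14) gives, uniformly in $n$,
$$\int_J\Theta'(Z_n)|v_n-c|\,dt\le\Theta^*+o(1).$$
By convexity and (12),
$$\Theta(Z_n)-\Theta(Z_{n-1})\le-\varsigma\varepsilon\,\Theta'(Z_n)(h_n-\theta_nS(c)).$$
Integrate this over $J$, sum over $n_1<n\le n_2$, and replace $h_n$ by $\sigma_nS(v_n)$ using Lemma IV.4. By (12),
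$$-\varsigma(\sigma_nS(v_n)-\theta_nS(c))\le-\varsigma\sigma_n(S(v_n)-S(c))\le L|v_n-c| .$$
In the limit we obtain
$$\int_J\Theta(Z(m_0,t))\,dt\le L\delta\,\Theta^*<2L\delta\,\Theta(0). \tag{15}$$

On the other hand, $\varsigma\frac d{dt}\Theta(Z_{n_2})\le\Theta'(Z_{n_2})q_{n_2}$. By (14), the function $\varsigma\Theta(Z(m_0,\cdot))$ is nonincreasing on $J$. Since $Z(m_0,t_0)=0$, we have $\Theta(Z(m_0,\cdot))\ge\Theta(0)$ on one half of $J$. That half has length $2L\delta$, which contradicts (15). ∎

*Proof of Theorem IV.2.* By Lemma II.1, $-H\le X^N_m\le0$ and $0\le X^N_t\le v^*$. Also $X^N(0,0)=0$, so the sequence is precompact for locally uniform convergence. By Lemma IV.5 and (8), every limit point solves (10). By Lemma IV.3 there is at most one solution. ∎

### B. Validity and Failure of the LWR Model

**Corollary IV.6.** *Suppose that Assumptions 1 and 2 and (8) hold. Then the LWR solution $\bar X$ with data $A,B$ exists, and every limit point $X$ of $X^N$ satisfies $X\ge\bar X$. Moreover, $X^N\to\bar X$ if*
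$$
\frac1N\,\#\{n:\ h_n(0)\le K/N\}\to0\qquad\text{for every }K>0. \tag{16}
$$
*If in addition $B(t)\to\infty$ as $t\to\infty$, then (16) is also necessary for $X^N\to\bar X$. In that case $X^N$ converges if and only if $\mu^N$ does.*

*Proof.* By (7), condition (16) says exactly that (9) holds with $\Phi(m,x)=\mathbf 1\{x\ge A(m)\}$. For this coefficient, the inequalities of Definition IV.1 can differ from those for $\Phi\equiv1$ only for subsolutions, at points where $X(m,t)=A(m)$. At such a point $X(m,\cdot)$ is constant on $[0,t]$. Every $(p,c)\in D^+X(m,t)$ then has $c=0$, and the coefficient plays no role. So under (16) the limit is the LWR solution.

Adding $N^{-1/2}$ to all initial gaps enforces (16) and preserves $A$ and $B$. Hence $\bar X$ always exists. Lemma IV.3 gives $\bar X\le X$.

Now let $B(t)\to\infty$, and let $X$ solve (10). For almost every $m$, the function $X$ is differentiable at $(m,t)$ for almost every $t$, and there
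$$\Phi(m,X-)S(X_t)\le-X_m\le\Phi(m,X)S(X_t).$$
The Lipschitz map $t\mapsto X(m,t)$ is onto $[A(m),\infty)$. It sends null sets, and also the set $\{X_t=0\}$, to null sets. Therefore, for almost every $x>A(m)$,
$$\Phi(m,x)=-X_m/S(X_t),$$
where the right side is evaluated at the time when $X(m,t)=x$. By right-continuity, $X$ determines $\Phi(m,\cdot)$ on $[A(m),\infty)$.

It follows that if $X^N$ converges, all limit points of $\mu^N$ coincide. If the limit is $\bar X$, then $\Phi=1$ for $x\ge A(m)$, which is (16). ∎

**Remark IV.7.** Let Assumption 2 hold. Let all vehicles start at a speed $\bar v\in(0,V_\infty)$, which the leader keeps, and let the gaps alternate between $S(\bar v)$ and $N^{-2}$. Then $\Phi=\frac12$ for $x\ge A(m)$, and the limit is $X=\bar vt-mS(\bar v)/2$. Its flow rate $2\bar v/S(\bar v)$ can be twice the capacity of the LWR model. Moving every second vehicle back by $N^{-1/2}$ restores (16), and with it the LWR limit.

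The dynamics can also create gaps of order $1/N$ from ordinary data.

**Corollary IV.8.** *Let Assumption 2 hold. Suppose that at time $-\tau_N$ the platoon satisfies Assumption 1, with gaps bounded below by a positive constant independent of $N$. The leader stands at the origin until time $0$ and then drives at speed $\bar v\in(0,V_\infty)$. Assume that $\tau_N/N\to\infty$ and $\tau_N/N^2\to\tau_*\in[0,\infty)$, and put*
$$\ell=\sqrt{2\beta V'(0)\,\tau_*/\alpha},\qquad t_\ell=\ell/\bar v .$$
*Then $X^N$ converges locally uniformly to*
$$
X(m,t)=\begin{cases}\bar v\,t,&0\le t\le t_\ell,\\[2pt] \ell+\displaystyle\max_{0\le c\le\bar v}\{c(t-t_\ell)-mS(c)\},&t\ge t_\ell .\end{cases} \tag{17}
$$

For $\tau_*=0$ this is the LWR discharge of a queue. For $\tau_*>0$, the whole queue first moves with its leader. On the macroscopic scale, vehicle $m$ then stands still at $\ell$ for the time $m\inf_{0<c\le\bar v}S(c)/c$, although the leader never slows down.

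*Proof.* By Lemma II.1, the state at time $0$ satisfies Assumption 1 with new constants. We first identify its limit data. For this purpose, shift time so that the waiting period is $[0,\tau_N]$.

During the wait, the positions are nondecreasing and lie in $[-HN,0]$. The lower bound on the initial gaps gives $z_n(0)\le C$. Hence $z_n(t)\le C(1+\sqrt t)$ by Lemma II.2. Since $h_n\le L\dot z_n$,
$$
t\,|x_N(t)|\le\int_0^t\sum_nh_n\le L\sum_n\big(z_n(t)-z_n(0)\big)\le CN(N+\sqrt t). \tag{18}
$$
Thus $x_N(\tau_N)=o(N)$, and $A=0$. If $\tau_*=0$, the bounds $x_N\le z_n\le C(1+\sqrt t)$ give $z_n(\tau_N)/N\to0$ uniformly in $n$.

Let $\tau_*>0$ and $0<\delta<\tau_*$. By (18), $|x_n|\le C_\delta$ on $[\delta N^2,\tau_N]$. By (2),
$$\alpha(z_n-x_n)\dot z_n=v_nV(h_n)+\beta V(h_n)/h_n=\beta V'(0)+O(h_n).$$
So $|\alpha z_n\dot z_n-\beta V'(0)|\le C_\delta\dot z_n$ on that interval. Integration gives
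$$
\tfrac\alpha2\big(z_n(\tau_N)^2-z_n(\delta N^2)^2\big)=\beta V'(0)(\tau_N-\delta N^2)+O_\delta(N).
$$
Here $-C_\delta\le z_n(\delta N^2)\le C(1+\sqrt\delta N)$ and $z_n(\tau_N)\ge-C_\delta$. Letting $N\to\infty$ and then $\delta\to0$, we find that $z_n(\tau_N)/N\to\ell$ uniformly in $n$.

In both cases the limit data are $A=0$, $B=\bar vt$ and $\Phi=\mathbf 1\{x\ge\ell\}$. It remains to check that (17) solves (10).

For $t<t_\ell$ we have $X_m=0$ and $\Phi=0$. At $t=t_\ell>0$, every element of $D^\pm X$ has $p=0$, and $\Phi(m,\ell-)=0$. So both inequalities hold for $t\le t_\ell$.

For $t>t_\ell$, (17) is Hopf's formula [20], so $X$ is convex and $X\ge\ell$. If $D^+X$ is nonempty, then $X$ is differentiable and its gradient has the form $(-S(c),c)$. This gives the subsolution inequality. Any $(p,c)\in D^-X$ is a convex combination of the gradients of the maximizing affine functions. Hence
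$$pm+c(t-t_\ell)=X-\ell\ge c(t-t_\ell)-mS(c),$$
that is, $p+S(c)\ge0$. Theorem IV.2 completes the proof. ∎

## V. Conclusions and Future Works

In the OVFL model, a vehicle that starts at a small distance $h$ behind its predecessor stays close to it over a length of road of about $\beta/(\alpha h)$. For no-overshoot gains and data satisfying Assumption 1, we have shown that the distribution of these lengths is the only microscopic information that survives beyond the initial profile and the leader's trajectory. It enters through equation (10), and the threshold for the LWR model lies at gaps of order $1/N$.

Lemma II.2 holds for all gains, but by Remark III.5 our entropy argument does not extend to gains with overshoot. We do not know whether (10) remains valid for string-stable gains that overshoot. Rates of convergence and unbounded initial gaps are also left open.
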